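# A Short Proof of Perfect Sampling for the Anti-Ferromagnetic Potts Model

Claude

*Autonomous unpublished manuscript*

# Abstract

A perfect sampler draws from a prescribed distribution with no error. A 2020 Oxford thesis constructs one, with expected run-time $O(n^2)$, for the $q$-state anti-ferromagnetic Potts model on $n$-vertex graphs of maximum degree $\Delta$, provided that $q>2\Delta$ and $B>1-\frac{q-2\Delta}{\Delta}$.

We give a short, self-contained proof of this theorem which uses no Markov chains, couplings or approximations. The sampler is a nine-line recursion, analysed by induction on the number of edges. The argument needs only $q>3(1-B)\Delta$, includes proper colourings ($B=0$), and gives expected run-time $O(n)$.

# 1 Introduction

The Potts model describes a system of interacting particles placed at the vertices of a simple graph $G=(V,E)$. A configuration is a *colouring* $x:V\to[q]=\{1,\dots,q\}$. If $m(x)$ is the number of monochromatic edges of $x$, then the *Gibbs distribution* with parameter $B\ge0$ is
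$$\mu_G(x)\propto B^{m(x)}.$$
We work in the anti-ferromagnetic regime $B<1$, in which neighbours prefer different colours. With the convention $0^0=1$, the case $B=0$ is the uniform distribution over proper colourings. The normalizing constant is hard to compute in general, so a sampler has to manage without it.

## 1.1 Approximate Sampling

The usual approach is to run a Markov chain until its distribution is close to $\mu_G$. For proper colourings, Jerrum [12] used a coupling to show that the Glauber dynamics mixes rapidly when $q>2\Delta$, and Vigoda [16] reached $q>\frac{11}{6}\Delta$ with a different chain. Stopping such a chain at a fixed time leaves a small error in the output distribution.

## 1.2 Perfect Sampling

Propp and Wilson [15] removed this error by coupling from the past, and Huber [9] applied their method to the Potts model by means of bounding chains. S. Bhandari and Chakraborty [3] designed a bounding chain for proper colourings with $q>3\Delta$. The constant has since been lowered for large $\Delta$ [11, 5]. The thesis [4] extends the construction of [3] to the Potts model, and its main theorem is the subject of this paper.

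The shortest earlier route to that theorem known to us is the reduction of Göbel, Liu, Manurangsi and Pappik [7]. One first proves that a Markov chain converges rapidly and runs it until the pointwise error is exponentially small. With exponentially small probability, one then corrects the error by an exponential-time computation. Liu, Wang, Yin and Zhou [14] give a much longer construction which achieves linear time for spin systems with coupling independence and bounded marginals. Both methods are more general than ours, and our contribution is the simplicity of the proof. Table 1 compares what the arguments require.

| Route | Ingredients | Expected run-time |
|---|---|---|
| [4] | coupling from the past, bounding lists, two update rules, a warm-up phase, a hitting-time bound | $O(n^2)$ |
| [7] | a separate proof of rapid mixing, pointwise error bounds, an exponential-time correction | $O(n^2)$ |
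| [14] | a separate proof of coupling independence, local approximations, recursive corrections | $O(n)$ |
| this paper | rejection sampling, a telescoping identity, induction | $O(n)$ |

Table 1: Routes to a perfect sampler, for fixed $q$, $\Delta$ and $B$.

Several of our ingredients come from earlier work.

- Sampling one vertex by a recursion which usually stops at once is the idea behind the samplers of Huber [10] and of Anand and Jerrum [1].
- The product formula (2) below is the recursion of Gamarnik and Katz [6], in the spirit of Weitz [17].
- The loop in Algorithm 3 is a form of the two-coin method for simulating a ratio of unknown probabilities [8]. Liu, Wang and Yin [13] also simulate a division in their local sampler for proper colourings with $q\ge65\Delta$.
- The closest precedent for our key step is the randomness recycler of K. Bhandari and Huber [2], which samples proper colourings in linear time when $q>3.637\Delta+1$. It proposes a specified colour with probability about $1/(q-\Delta)$ and corrects for the neighbours which block no new colour. Equation (3) is a weighted version of that count.

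What we add is a way of combining these ideas so that the recursion of [6] is carried out exactly, with coin flips in place of numerical estimates. No result from these papers is used in the proof.

## 1.3 Overview

In Section 2 we express the marginal distribution at a vertex in terms of graphs with fewer edges. In Section 3 we turn this expression into an algorithm and bound its run-time. As in [4], arithmetic operations, uniform choices and biased coin flips take unit time. Our target is the following statement.

**Theorem 1** ([4, Theorem 1])**.** *Fix integers $q,\Delta\ge3$ with $q>2\Delta$, and a parameter $B\ge0$ with $1-\frac{q-2\Delta}{\Delta}<B<1$. For $n$-vertex graphs $G$ of maximum degree $\Delta$, a randomized algorithm can sample exactly from $\mu_G$ in expected time $O(n^2)$.*

The hypothesis gives $q>2\Delta+(1-B)\Delta\ge3(1-B)\Delta$, so Theorem 1 is contained in the result that we prove.

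**Theorem 2.** *Let $q\ge2$ and $\Delta\ge1$ be integers, and let $B\in[0,1)$ satisfy $q>3(1-B)\Delta$. For $n$-vertex graphs $G$ of maximum degree at most $\Delta$, a randomized algorithm can sample exactly from $\mu_G$ in expected time*
$$O\Big(\frac{q\Delta}{q-3(1-B)\Delta}\,n\Big).$$

# 2 The Marginal Distribution at a Vertex

Throughout, we write $\beta=1-B$ and $D=\beta\Delta$, so that the hypothesis of Theorem 2 reads $D<q/3$. We assume $B>0$ until the last paragraph of Section 3.

**Definition 3.** An *instance* $(H,\tau)$ consists of a spanning subgraph $H$ of $G$ and a colouring $\tau$ of some of the vertices. These vertices are *pinned* and the others are *free*. We write $\mu_H^\tau$ for $\mu_H$ conditioned on agreeing with $\tau$, and $p_H^\tau(v,c)$ for the probability that $v$ has colour $c$ under $\mu_H^\tau$. The result of also pinning $v$ to $c$ is denoted by $\tau[v\mapsto c]$.

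Let $v$ be a free vertex whose neighbours in $H$ are $u_1,\dots,u_d$. For $0\le i\le d$, let $H_i$ be $H$ with the edges $vu_{i+1},\dots,vu_d$ deleted. Thus $v$ is isolated in $H_0$, and $H_d=H$. Let $X$ be the restriction to $V\setminus\{v\}$ of a sample from $\mu_{H_0}^\tau$, and define
$$W_i(c)=B^{|\{j\le i\,:\,X(u_j)=c\}|},\qquad a(c)=E[W_d(c)],\qquad b_i=E[W_{i-1}(X(u_i))].$$
Here $W_i(c)$ is the weight of the first $i$ edges at $v$ when $v$ has colour $c$. All three quantities lie in $[0,1]$.

**Lemma 4.** *For every colour $c$,*
$$p_H^\tau(v,c)=\frac{a(c)}{\sum_{c'\in[q]}a(c')},\tag{1}$$
*where*
$$a(c)=\prod_{i=1}^d\Big(1-\beta\,p_{H_{i-1}}^{\tau[v\mapsto c]}(u_i,c)\Big),\tag{2}$$
$$\sum_{c'\in[q]}a(c')=q-\beta\sum_{i=1}^d b_i.\tag{3}$$

*Proof.* Under $\mu_{H_0}^\tau$, the colour of $v$ is uniform and independent of $X$. If this colour is $c$, then restoring the first $i$ edges at $v$ multiplies the weight of the colouring by $W_i(c)$. The case $i=d$ gives (1). It also follows that, on $V\setminus\{v\}$, the distribution $\mu_{H_i}^{\tau[v\mapsto c]}$ is the law of $X$ reweighted by $W_i(c)$.

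Now $W_0(c)=1$ and
$$W_i(c)=W_{i-1}(c)-\beta\,W_{i-1}(c)\,\mathbf 1\{X(u_i)=c\}.\tag{4}$$
Taking expectations in (4) shows that $E[W_i(c)]/E[W_{i-1}(c)]$ is the $i$th factor in (2), so the product telescopes to $a(c)$. Summing (4) over $c$ instead gives
$$\sum_c W_i(c)=\sum_c W_{i-1}(c)-\beta\,W_{i-1}(X(u_i)).$$
Summing over $i$ and taking expectations proves (3). □

# 3 Perfect Sampling by Recursion

We define three procedures which call one another, one for each equation of Lemma 4. Section 3.1 shows that their outputs have the right distributions, and Section 3.2 shows that their expected cost does not depend on $n$.

## 3.1 The Three Procedures

In each procedure, $d$, $u_i$ and $H_i$ are defined from the arguments $H$ and $v$ as in Section 2. Every random choice uses fresh randomness. The expression $\mathrm{coin}(r)$ is true with probability $r$, and $\in_{\mathrm U}$ denotes a uniform choice. A call returns a value and leaves the caller's instance unchanged.

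**Algorithm 1:** $\mathrm{colour}(H,\tau,v)$

**Input:** an instance and a vertex $v$. **Output:** a colour.

1. If $v$ is pinned, **return** $\tau(v)$.
2. Draw $c\in_{\mathrm U}[q]$ repeatedly until $\mathrm{accept}(H,\tau,v,c)$ is true, and **return** this $c$.

**Algorithm 2:** $\mathrm{accept}(H,\tau,v,c)$

**Input:** an instance, a free vertex $v$ and a colour $c$. **Output:** true or false.

1. **For** $i=1,\dots,d$: if $\mathrm{coin}(\beta)$, then call $\mathrm{test}(H_{i-1},\tau[v\mapsto c],u_i,c)$ and **return** false if its answer is true.
2. **Return** true.

The remaining procedure must answer true with the probability that a given vertex has colour $c$. Sampling the colour of that vertex would do this, but the recursion could then branch too quickly. By (1) and (3), however, the probability at a free vertex is at most $1/(q-\beta d)$. We can therefore usually answer false with no recursion at all.

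**Algorithm 3:** $\mathrm{test}(H,\tau,v,c)$

**Input:** an instance, a vertex $v$ and a colour $c$. **Output:** true or false.

1. If $v$ is pinned, **return** whether $\tau(v)=c$.
2. Unless $\mathrm{coin}\big(\frac1{q-\beta d}\big)$, **return** false.
3. **While** $\mathrm{coin}\big(\frac{\beta d}{q}\big)$: draw $i\in_{\mathrm U}[d]$, set $c'\leftarrow\mathrm{colour}(H_0,\tau,u_i)$, and
   - **return** false if $\mathrm{accept}(H_{i-1},\tau[u_i\mapsto c'],v,c')$ is false.
4. **Return** $\mathrm{accept}(H,\tau,v,c)$.

The coins are well defined because $\beta d/q<1/3$ and $q-\beta d>2q/3>1$. If $u_i$ is already pinned in Line 3, then $\tau[u_i\mapsto c']$ is just $\tau$.

**Lemma 5.** *All three procedures terminate with probability one, and*

- *$\mathrm{accept}(H,\tau,v,c)$ returns true with probability $a(c)$;*
- *$\mathrm{colour}(H,\tau,v)$ returns $c$ with probability $p_H^\tau(v,c)$;*
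- *$\mathrm{test}(H,\tau,v,c)$ returns true with probability $p_H^\tau(v,c)$.*

*Proof.* We use induction on the number of edges of $H$, treating accept first for each $H$. This is legitimate because every call is on a graph with fewer edges, except for calls from colour or test to accept on $H$ itself. The claims for pinned $v$ are immediate, so let $v$ be free.

The claim for accept is Equation (2).

A trial of colour returns $c$ with probability $a(c)/q$. By (3), it succeeds with probability at least $1-\beta d/q>2/3$. By (1), the first successful trial has the required distribution.

For test, the loop ends almost surely because $\beta d/q<1$. Consider a pass through the loop with index $i$. The colour $c'$ has the law of $X(u_i)$. In the instance $(H_{i-1},\tau[u_i\mapsto c'])$, the neighbours of $v$ are $u_1,\dots,u_{i-1}$, and the role of $X$ is played by $X$ conditioned on $X(u_i)=c'$. The call to accept is therefore true with probability $E[W_{i-1}(c')\mid X(u_i)=c']$. Averaging over $c'$, the pass is completed without returning false with probability $b_i$.

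Let $r$ be the probability of returning true when starting from Line 3. Conditioning on the first coin and the first index gives
$$r=\Big(1-\frac{\beta d}{q}\Big)a(c)+\frac\beta q\sum_{i=1}^d b_i\,r.$$
Hence, by (3) and (1),
$$r=\frac{(q-\beta d)\,a(c)}{q-\beta\sum_i b_i}=(q-\beta d)\,p_H^\tau(v,c).$$
Line 3 is reached with probability $1/(q-\beta d)$, which proves the claim. □

## 3.2 Run-Time

The *cost* of a call is the total number of calls to accept that it generates at all depths of the recursion. A call to accept counts towards its own cost. Set
$$t=\frac{3}{q-3D}.$$

**Lemma 6.** *The expected cost of accept at a vertex of degree $d$ is at most $1+\beta dt$. The expected cost of colour is at most $\frac32(1+Dt)$, and that of test is at most $t$.*

*Proof.* We use the same induction. Since each call uses fresh randomness, its bound also holds conditional on everything that happened before it was made.

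The procedure accept calls test at most $\beta d$ times in expectation, which gives the first bound. Each trial of colour succeeds with probability at least $2/3$, so there are at most $3/2$ trials in expectation. This gives the second bound.

The procedure test reaches Line 3 with probability at most $1/(q-D)$, and otherwise costs nothing. From there, a $k$th pass through the loop takes place with probability at most $3^{-k}$, so the expected number of passes is at most $1/2$. Each pass calls colour once, and calls accept once at a vertex of degree $i-1$, whose mean is less than $\Delta/2$. Including Line 4, the expected cost is at most
$$\frac1{q-D}\left[\frac12\left(\frac32(1+Dt)+1+\frac{Dt}2\right)+1+Dt\right]=\frac{2Dt+\frac94}{q-D}\le\frac{2Dt+3}{q-D}=t.\qquad\square$$

*Proof of Theorem 2.* Start with no vertex pinned. For each vertex $v$ in turn, call $\mathrm{colour}(G,\tau,v)$ and pin $v$ to the result. By Lemma 5 and the chain rule, the final colouring has distribution $\mu_G$. By Lemma 6, the expected number of calls to accept is at most
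$$\frac32(1+Dt)\,n=\frac{3q}{2(q-3D)}\,n.$$

To implement the algorithm, store the pins, the current degrees and a flag for each edge of $G$. Each call edits these in place and undoes its edits before returning. A call to accept spends $O(\Delta)$ time on its own steps, including Lines 1 and 2 of the tests that it calls. All other work belongs to a trial of colour, a pass through the loop of test, or Line 4 of test. Each of these takes $O(\Delta)$ time outside its subcalls and makes its own call to accept. The total time is therefore $O(\Delta)$ per call to accept, which proves the theorem for $B>0$.

For $B=0$, we need only check that we never condition on an event of probability zero. Call an instance *feasible* if $\mu_H^\tau$ is defined. Since now $q>3\Delta$, greedy colouring shows that this holds exactly when no edge of $H$ has both ends pinned to the same colour. For a feasible $(H,\tau)$, the instance $(H_i,\tau[v\mapsto c])$ is feasible exactly when $E[W_i(c)]>0$. Thus Lemma 4 holds with the product (2) stopped at its first zero factor, and accept never continues past such a factor. Every other instance that we use arises by deleting edges, pinning a vertex to a colour of positive probability, or restoring edges at a free vertex. These operations preserve feasibility, so the proofs of Lemmas 5 and 6 apply unchanged. □

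# 4 Conclusion

The proof rests on the fact that asking whether a vertex has one specified colour is much cheaper than asking for its colour. Rejection sampling needs only questions of the first kind. Equation (3) lets us answer them exactly while rarely asking a question of the second kind.

The constant $3$ can be read off from Lemma 6. A test continues with probability at most $1/(q-D)$. It then generates, in expectation, at most $D$ tests at the next level for the numerator of (1), and at most $D$ more for the denominator. The recursion dies out when $2D<q-D$. The numerator alone would require only $q>2D$, so it is natural to ask whether a cheaper treatment of the denominator gives an equally short proof for $q>2(1-B)\Delta$.

# References

[1] Konrad Anand and Mark Jerrum. Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM Journal on Computing*, 2022. arXiv:2106.15992.

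[2] Kritika Bhandari and Mark Huber. Proper colorings of a graph in linear time using a number of colors linear in the maximum degree of the graph. arXiv:2512.24522.

[3] Siddharth Bhandari and Sayantan Chakraborty. Improved bounds for perfect sampling of $k$-colorings in graphs. In *STOC*, pages 631–642, 2020.

[4] Candidate 1040555. *Perfect Sampling from the Anti-Ferromagnetic Potts Model*. M.Sc. thesis, University of Oxford, 2020.

[5] Tianxing Ding, Hongyang Liu, Yitong Yin, and Can Zhou. Tight bounds for sampling $q$-colorings via coupling from the past. arXiv:2511.04982.

[6] David Gamarnik and Dmitriy Katz. Correlation decay and deterministic FPTAS for counting colorings of a graph. *Journal of Discrete Algorithms*, 12:29–47, 2012.

[7] Andreas Göbel, Jingcheng Liu, Pasin Manurangsi, and Marcus Pappik. Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882.

[8] Flávio B. Gonçalves, Krzysztof Łatuszyński, and Gareth O. Roberts. Barker's algorithm for Bayesian inference with intractable likelihoods. *Brazilian Journal of Probability and Statistics*, 31(4):732–745, 2017.

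[9] Mark Huber. Perfect sampling using bounding chains. *The Annals of Applied Probability*, 14(2):734–753, 2004.

[10] Mark Huber. Partially recursive acceptance rejection. arXiv:1701.00821.

[11] Vishesh Jain, Ashwin Sah, and Mehtaab Sawhney. Perfectly sampling $k\ge(8/3+o(1))\Delta$-colorings in graphs. In *STOC*, 2021.

[12] Mark Jerrum. A very simple algorithm for estimating the number of $k$-colorings of a low-degree graph. *Random Structures & Algorithms*, 7(2):157–165, 1995.

[13] Hongyang Liu, Chunyang Wang, and Yitong Yin. Local Gibbs sampling beyond local uniformity, 2026. An earlier version appeared in 2025 as arXiv:2502.10795.

[14] Hongyang Liu, Chunyang Wang, Yitong Yin, and Can Zhou. Exact local sampling from coupling independence. arXiv:2612.31093.

[15] James Gary Propp and David Bruce Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms*, 9:223–252, 1996.

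[16] Eric Vigoda. Improved bounds for sampling colorings. *Journal of Mathematical Physics*, 41(3):1555–1569, 2000.

[17] Dror Weitz. Counting independent sets up to the tree threshold. In *STOC*, pages 140–149, 2006.
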